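\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Hel}{\mathrm{H}^2}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Measure}{\textnormal{\textsc{Measure}}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}
\newcommand{\Filter}{\textnormal{\textsc{Filter}}}
\newcommand{\Fit}{\textnormal{\textsc{Fit}}}
\newcommand{\Release}{\textnormal{\textsc{Release}}}

\title{Differentially Private Query Release\\ in Polylogarithmic Parallel Time}
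\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an $\eps$-differentially private algorithm that answers any set $Q$ of linear queries on $n$ records from a finite domain $D$ with maximum error $O(\ell^{9/4}\sqrt{n/\eps})$, where $\ell=\Theta(\log(n|D||Q|))$. In the real-arithmetic model it has parallel depth $O(\ell^4)$ and work polynomial in $n$, $|D|$ and $|Q|$. The error is worst-case optimal up to logarithmic factors. All earlier polynomial-work algorithms that we know with this error have depth polynomial in $\eps n$. Our algorithm outputs answers, or a signed synthetic dataset if the error is averaged over $Q$; it does not output a nonnegative dataset. We also show that mechanisms composed of noisy linear measurements and selections from $Q$ need $\Omega(\log|Q|/\log\log|Q|)$ adaptive rounds to reach this error. The lower bound uses either fractional datasets or small~$\eps$.
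\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} allows a curator to answer far more queries than there are records. With $n$ records from a domain $D$, any set $Q$ of linear queries can be answered with error $\sqrt{n/\eps}$ times logarithmic factors~\cite{HR10,HLM12,Fit26,Zou26}. In the worst case only the logarithmic factors can be improved~\cite{DN03,Har11}. The best known way to obtain such answers is the MWEM algorithm of Hardt, Ligett and McSherry~\cite{HLM12}. It selects a query that its current model answers badly, measures that query, updates the model, and repeats.

Hardt, Ligett and McSherry point out that the work inside one iteration can be spread over many processors, so that only the succession of iterations is serial. However, that succession is long. Their best bound uses about $\eps n$ iterations, up to logarithmic factors, and so does the recent optimal algorithm for pure privacy~\cite{Zou26}. Polynomially many iterations are unavoidable for MWEM. Take $Q$ to be the indicators of the points of $D$, with $|D|\ge 3T+2$, and spread the records evenly over $T+1$ points. After $T$ iterations some occupied point has never been selected. It has the same weight as every other unselected point, so the error is at least $n/(2T+2)$.

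Other algorithms consult the data fewer times, but in between they solve a linear or convex program to accuracy about $1/\sqrt{\eps n}$~\cite{DRV10,NTZ13,DNT15}. No way is known to do this with polynomial work and polylogarithmic depth. Adding independent noise to the answers or to the histogram is fully parallel, but its error bound is vacuous once $|Q|,|D|\ge n^2$. In that regime, as far as we know, no algorithm of polynomial work and polylogarithmic depth had error even $n^{0.99}$ for constant $\eps$.

We show that accurate private query release does not require a long serial computation.

\subsection{Our Results}

Let $\ell=\Theta(\log(n|D||Q|/\beta))$, where $\beta$ is the failure probability, and let $\eps\le1$. The queries are given as an explicit table, and real arithmetic has unit cost.
\begin{enumerate}
\item We answer every set of linear queries under pure $\eps$-differential privacy with maximum error $O(\ell^{9/4}\sqrt{n/\eps})$, depth $O(\ell^4)$ and polynomial work (Theorems~\ref{thm:privacy}, \ref{thm:utility} and~\ref{thm:depth}).
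\item For root mean squared error we obtain $O(\ell^2\sqrt{n/\eps})$ in depth $O(\ell^3)$. Here the output is one synthetic dataset with signed weights (Theorem~\ref{thm:rms}).
\item We consider the class of mechanisms that, like MWEM and the core of our algorithm, see the data only through noisy linear measurements and selections from $Q$. With $r\ge2$ adaptive rounds, the value of $\eps n$ needed for error below $n/(2r+2)$ on parity queries is $|Q|^{\Theta(1/r)}$, up to logarithmic factors (Theorems~\ref{thm:lower} and~\ref{thm:rounds}). The lower bound holds for every $n$ if fractional datasets are allowed. For ordinary datasets it needs $n>|D|$, and is then informative for small $\eps$.
\end{enumerate}

The main idea is to use the private data to avoid optimization. The serial step in earlier algorithms is the search for a small-weight model that fits some measured answers. The curator already holds such a model, namely the dataset, and can ask it for more than the answers. We use it to learn a public distribution whose \emph{second moments} dominate those of the data, up to a polylogarithmic factor and a small additive term. This coarse task takes polylogarithmically many rounds, with no dependence on the dimension. Once it is done, ridge regression gives answers at full accuracy.

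A nonnegative synthetic dataset with at most twice the maximum error can be computed from our answers by one linear program that does not touch the data. We do not know how to carry out that step in polylogarithmic depth.

\section{Our Approach}

Subsection~\ref{sec:dp} describes the two operations through which we access the data. Subsection~\ref{sec:cover} contains the new part of the algorithm, a parallel procedure that fits a given list of queries in mean square. Subsection~\ref{sec:together} combines it with the boosting method of Dwork, Rothblum and Vadhan~\cite{DRV10} to control the maximum error.

\subsection{Differential Privacy and Mechanisms}\label{sec:dp}

A dataset is a histogram $B:D\to\mathbb{N}$. It is \emph{fractional} if nonnegative real entries are allowed. A linear query is a function $q:D\to[-1,1]$, and $q(z)=\sum_x q(x)z(x)$ for any $z:D\to\R$.

\begin{definition}
A mechanism $\mathcal M$ is $\eps$-differentially private if $\Pr[\mathcal M(B)\in S]\le e^{\eps}\Pr[\mathcal M(B')\in S]$ for every event $S$ whenever $\|B-B'\|_1\le1$.
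\end{definition}

The integer $n$ is a public parameter. Our privacy claims hold for all inputs. Our accuracy claims hold for all datasets, fractional or not, with $\|B\|_1\le n$, and we write $P=B/n$. Throughout, $|D|,|Q|\ge2$, $\eps\in(0,1]$, $\beta\in(0,1/2]$, and
\[
\ell=\lceil C_0\ln(n|D||Q|/\beta)\rceil
\]
for a large absolute constant $C_0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

\begin{definition}\label{def:sm}
A \emph{select--measure mechanism} accesses $B$ only through a bounded number of calls of the following two kinds.
\begin{itemize}
\item $\Measure(f)$, for any $f:D\to\R^j$, returns $\sum_xB(x)f(x)$ plus independent standard Gaussian or standard Laplace noise in each coordinate. Its \emph{cost} is $\max_x\|f(x)\|^2$.
\item $\Select(\psi)$, for Lipschitz functions $\psi_q:\R\to\R$, returns $q\in Q$ with probability proportional to $\exp(\psi_q(q(B)))$. Its \emph{cost} is the square of the largest Lipschitz constant.
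\end{itemize}
The calls are made in \emph{rounds}. Those of one round depend only on the mechanism's coins and on the replies from earlier rounds. The mechanism has cost at most $\rho$ if the costs of its calls sum to at most $\rho$ for all coins and all replies.
\end{definition}

The second call is the exponential mechanism~\cite{MT07}. Cost is the usual measure of privacy loss under composition: cost $\rho$ implies $O(\rho)$-concentrated differential privacy~\cite{BS16}. MWEM with $T$ iterations has $2T$ rounds and cost at most $\eps^2$.

Our own algorithms use only Gaussian noise and twice differentiable $\psi_q$. For such calls, define the \emph{curvature} of a measurement to be its cost, and that of a selection to be its cost plus $2\max_q\sup|\psi_q''|$. The curvature of a mechanism is totaled like its cost. Both calls make sense for any real vector $B$. Zou~\cite{Zou26} showed that a rare perturbation of the input turns a curvature bound into pure privacy. We use the following form of his result.

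\begin{lemma}[after \cite{Zou26}]\label{lem:pure}
Consider a select--measure mechanism with Gaussian noise and curvature at most $\lambda^2$, and let $\zeta\in(0,1)$. Independently for each $x\in D$, with probability $\zeta$ add Laplace noise of scale $1/\lambda$ to $B(x)$. Then run the mechanism. The result is $\lambda\bigl(1+\sqrt{2\ln(2/\zeta)}\bigr)$-differentially private.
\end{lemma}

Appendix~\ref{app:pure} gives a proof. To \emph{smooth} $B$ will mean to apply this perturbation with $\zeta=\beta/(2|D|)$ and $\lambda=\eps/(3\sqrt\ell)$. Smoothing leaves $B$ unchanged with probability at least $1-\beta/2$. It makes any mechanism of curvature at most $\eps^2/(9\ell)$ $\eps$-differentially private.

\subsection{Covering the Data by Halving the Domain}\label{sec:cover}

Suppose that each $x\in D$ carries a public vector $a_x\in\R^d$ with $\|a_x\|\le1$. We want a public $z:D\to\R$, with $\|z\|_1$ small, such that $\sum_xz(x)a_x$ is within about $1/\sqrt k$ of $\sum_xP(x)a_x$. The parameter $k$ will be $\eps n/\poly(\ell)$.

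For a public set $U\subseteq D$, let $\Sigma$ be the average of $a_xa_x^\top$ over $U$, and let $M=\Sigma+I/k$. Say informally that $G\subseteq U$ is \emph{covered} if
\[
\sum_{x\in G}P(x)a_xa_x^\top\preceq O(\log k)\,M .
\]
The records in a covered set are easy to fit. Their contribution $v=\sum_{x\in G}P(x)a_x$ satisfies $v^\top M^{-1}v=O(\log k)$. It follows that the ridge estimate $\Sigma M^{-1}v$ is within $O(\sqrt{\log k/k})$ of $v$. This estimate is a combination of the vectors of $U$ with small total weight.

We show that a covered set containing \emph{half of $U$} can be found privately. We fit the records in that set and continue with the rest of $U$. After about $\log_2|D|$ levels nothing is left. Progress is counted in domain points, so it does not matter how many records a level captures.

To find the covered set, change coordinates so that $M$ becomes the identity, and call the new vectors $b_x$. For $G\subseteq U$ put
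\[
X_G=\sum_{x\in G}P(x)\,b_xb_x^\top .
\]
We need $\|X_G\|=O(\log k)$. The procedure $\Filter$ of Figure~\ref{fig:filter} runs a noisy power iteration with the secret matrix $X_G$, and deletes the points that correlate strongly with the iterates. Deletion keeps the part of the iterates that depends on the data small. This has two consequences. Few points of $U$ can correlate with a small vector, so few are deleted. And if $X_G$ kept a large eigenvalue, that part would grow exponentially, so the eigenvalue must fall.

\begin{figure}[t]
\hrule\medskip
\noindent\textbf{Inputs:} a nonempty set $U\subseteq D$, vectors $b_x\in\R^d$ for $x\in U$, a real number $k\in[4,n]$.

\smallskip\noindent Let $\Gamma=192\log_2k$, $G=U$ and $\gamma=1$. Let $\clip$ truncate to $[-4\sqrt{k\ell},\,4\sqrt{k\ell}]$.

\smallskip\noindent While $\gamma>1/\log_2k$, run one \emph{epoch}:
\begin{enumerate}
\item Let $J=\lceil2/\gamma\rceil$ and $\kappa=\Gamma^2k^{\gamma}$. Draw $J$ batches, each of $16\ell$ independent \emph{probes} from $N(0,I_d)$.
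\item For step $j=1,\dots,J$:
\begin{enumerate}
\item In one round, replace every probe $u$ in batches $j,\dots,J$ by
\[
\Measure\Bigl(x\mapsto \frac{\one[x\in G]\,\clip(\langle b_x,u\rangle)\,b_x}{n\sqrt\kappa}\Bigr).
\]
\item Delete from $G$ every $x$ for which the average of $\langle b_x,u\rangle^2$ over batch $j$ exceeds $4k$.
\end{enumerate}
\item Replace $\gamma$ by $3\gamma/4$.
\end{enumerate}
\noindent\textbf{Output:} $G$.
\medskip\hrule
\caption{The procedure $\Filter$.}\label{fig:filter}
\end{figure}

\begin{lemma}\label{lem:filter}
Suppose that $\|b_x\|^2\le k$ for all $x\in U$ and that $\frac1{|U|}\sum_{x\in U}b_xb_x^\top\preceq I$. Then $\Filter$ has at most $12\log_2k$ rounds and cost at most $k^2\ell^2/n^2$. With probability $1-O(\ell^3|D|e^{-\ell})$, its output satisfies
\[
|G|\ge|U|/2\qquad\text{and}\qquad\|X_G\|\le384\log_2k .
\]
\end{lemma}

The procedure $\Fit$ of Figure~\ref{fig:fit} carries out the halving.

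\begin{figure}[t]
\hrule\medskip
\noindent\textbf{Inputs:} vectors $a_x\in\R^d$ with $\|a_x\|\le1$ for $x\in D$, a real number $k\in[4,n]$.

\smallskip\noindent Let $U_1=D$ and $\sigma=1/(\ell\sqrt k)$. For level $h=1,\dots,\lfloor\log_2|D|\rfloor+1$, stopping if $U_h$ is empty:
\begin{enumerate}
\item \emph{Whiten.} Let $\Sigma_h=\frac1{|U_h|}\sum_{x\in U_h}a_xa_x^\top$ and $M_h=\Sigma_h+I/k$. Compute $W_h\in\R^{d\times d}$ with $W_h^\top W_h=M_h^{-1}$, and let $b_x=W_ha_x$.
\item \emph{Cover.} Let $G_h=\Filter(U_h,b,k)$ and $U_{h+1}=U_h\setminus G_h$.
\item \emph{Measure.} Let $\tilde w_h=\sigma\cdot\Measure\bigl(x\mapsto\one[x\in G_h]\,b_x/(n\sigma)\bigr)$.
\item \emph{Regress.} Let $z_h(x)=\one[x\in U_h]\,\langle b_x,\tilde w_h\rangle/|U_h|$.
\end{enumerate}
\noindent\textbf{Output:} $z=\sum_hz_h$.
\medskip\hrule
\caption{The procedure $\Fit$.}\label{fig:fit}
\end{figure}

\begin{lemma}\label{lem:fit}
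$\Fit$ has $O(\log|D|\log k)$ rounds and cost at most $2k^2\ell^3/n^2$. With probability $1-O(\ell^4|D|e^{-\ell})$, its output satisfies
\[
\|z\|_1\le23\ell\qquad\text{and}\qquad\Bigl\|\sum_x\bigl(z(x)-P(x)\bigr)a_x\Bigr\|\le\frac{23\ell}{\sqrt k}.
\]
On the same event, $\sum_xP(x)a_xa_x^\top\preceq384\log_2k\cdot\sum_hM_h$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:utility}. None of their bounds involves $d$.

\subsection{The Full Algorithm}\label{sec:together}

The bound on $\|z\|_1$ makes the fit generalize. If $z$ fits about $k\ell^2$ queries drawn from some distribution on $Q$, then it fits most of that distribution. We can therefore boost over queries as in~\cite{DRV10}. Each phase selects many queries at once, favoring those on which earlier phases erred, and passes them to $\Fit$. The algorithm appears in Figure~\ref{fig:release}. It uses a fixed function $\phi:\R\to[0,1]$ that is piecewise polynomial, twice continuously differentiable, equal to $0$ on $[-3,3]$, and equal to $1$ outside $(-4,4)$.

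\begin{figure}[t]
\hrule\medskip
\noindent\textbf{Inputs:} dataset $B$, queries $Q$, parameters $n,\eps,\beta$.

\smallskip\noindent Let $T=\lceil\log_2|Q|\rceil$. For a small absolute constant $c\in(0,1]$, let
\[
\theta=\tfrac18|Q|^{-2/T},\qquad k=\frac{c\,\eps n}{\ell^{5/2}},\qquad d=\lceil32k\ell^2\rceil,\qquad\alpha=24\ell\sqrt{\frac{2}{\theta k}}.
\]
If $\theta k<1$, answer $0$ to every query and stop. Otherwise smooth $B$, and for phase $t=1,\dots,T$:
\begin{enumerate}
\item In one round, obtain $q_1,\dots,q_d$ from $d$ calls to $\Select(\psi)$, where
\[
\psi_q(y)=\ln(1/\theta)\sum_{t'<t}\phi\Bigl(\frac{q(z^{(t')})-y/n}{\alpha}\Bigr).
\]
\item Let $a_x=(q_1(x),\dots,q_d(x))/\sqrt d$ and $z^{(t)}=\Fit(a,k)$.
\end{enumerate}
\noindent\textbf{Output:} for each $q\in Q$, the answer $\hat q=n\cdot\operatorname{median}_t\,q(z^{(t)})$.
\medskip\hrule
\caption{The algorithm $\Release$.}\label{fig:release}
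\end{figure}

\subsubsection{Formal Guarantees}

\begin{theorem}\label{thm:privacy}
$\Release$ is $\eps$-differentially private.
\end{theorem}

\begin{proof}
We may assume $\theta k\ge1$, so that $8\le k\le n$. The $T\le\ell$ runs of $\Fit$ have total curvature at most $2k^2\ell^4/n^2$. Since $T\ln(1/\theta)=T\ln8+2\ln|Q|=O(\ell)$, we have $|\psi_q'|=O(\ell/(\alpha n))$ and $|\psi_q''|=O(\ell/(\alpha n)^2)$. Each selection therefore has curvature $O(\ell^2/(\alpha n)^2)=O(k/n^2)$, and there are $Td=O(k\ell^3)$ selections. The total curvature is $O(k^2\ell^4/n^2)=O(c^2\eps^2/\ell)$. For small $c$ this is at most $\eps^2/(9\ell)$, and Lemma~\ref{lem:pure} applies.
\end{proof}

\begin{theorem}\label{thm:utility}
For every set $Q$ of linear queries and every dataset $B$ with $\|B\|_1\le n$, with probability at least $1-\beta$ the answers of $\Release$ satisfy
\[
\max_{q\in Q}|\hat q-q(B)|=O\Bigl(\ell^{9/4}\sqrt{n/\eps}\Bigr).
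\]
\end{theorem}

The proof is in Appendix~\ref{app:utility}. For comparison, the best bound with unrestricted depth is $O(\sqrt{n\log|D|\log|Q|/\eps})$ for constant $\beta$~\cite{Fit26,Zou26}. When $n$, $|D|$ and $|Q|$ are polynomially related, we lose a factor of $O(\log^{5/4}n)$.

\subsubsection{Running Time}

$\Release$ makes $O(\log|Q|\log|D|\log n)$ rounds of calls. Between rounds it only forms sums, applies thresholds and factors positive definite matrices. Section~\ref{sec:impl} shows that its total depth is $O(\ell^4)$.

\subsubsection{Variations}

If the error is averaged over $Q$, no selections are needed.

\begin{theorem}\label{thm:rms}
There is an $\eps$-differentially private algorithm of depth $O(\ell^3)$ and work $\poly(|D|,|Q|,\ell)$ that outputs a signed dataset $A:D\to\R$. If $\|B\|_1\le n$, then with probability at least $1-\beta$,
\[
\|A\|_1=O(\ell n)\qquad\text{and}\qquad\Bigl(\frac1{|Q|}\sum_{q\in Q}\bigl(q(A)-q(B)\bigr)^2\Bigr)^{1/2}=O\Bigl(\ell^2\sqrt{n/\eps}\Bigr).
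\]
\end{theorem}

\begin{proof}
Let $k=\eps n/(5\ell^2)$. If $k<4$, output $A=0$. Otherwise smooth $B$, let $a_x=(q(x))_{q\in Q}/\sqrt{|Q|}$, and output $A=n\cdot\Fit(a,k)$. The curvature is at most $2k^2\ell^3/n^2\le\eps^2/(9\ell)$, which gives privacy. Lemma~\ref{lem:fit} gives the two bounds. The depth and work of $\Fit$ are bounded in the proof of Theorem~\ref{thm:depth}.
\end{proof}

These answers come from one vector $A$, so they satisfy every linear identity among the queries. For example, overlapping marginals agree.

\subsection{Related Work}

Error logarithmic in $|Q|$ was first achieved by Blum, Ligett and Roth~\cite{BLR08}. Private multiplicative weights is due to Hardt and Rothblum~\cite{HR10}, and MWEM~\cite{HLM12} combines it with the exponential mechanism. Under pure privacy the square-root rate was proved by Fitzsimons~\cite{Fit26} and obtained in polynomial time by Zou~\cite{Zou26}. Zou's algorithm makes about $\eps n/\log|Q|$ successive updates. Haris, Choi and Laksanawisit~\cite{HCL26} reduce the time spent in each iteration of MWEM.

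The closest algorithms to ours are boosting for queries~\cite{DRV10} and the projection mechanism~\cite{NTZ13,DNT15}. Our outer loop is that of~\cite{DRV10}, with weights in the style of Clarkson~\cite{Cla95}. These works already need only $O(\log|Q|)$ rounds of access to the data. Our contribution is to replace the optimization that they perform between rounds. The pure mechanisms for mean squared error in~\cite{Nik23,CSS26} also rely on convex programming.

$\Filter$ draws on several earlier ideas. Deleting points that correlate with large eigendirections is the filtering method of robust statistics~\cite{DKK16}. Dong, Hopkins and Li~\cite{DHL19} filter in polylogarithmically many passes using randomly sketched scores. That coarse versions of positive programs can be solved in parallel goes back to Luby and Nisan~\cite{LN93} and, for matrices, Jain and Yao~\cite{JY11}. Noisy power iteration was analyzed for privacy by Hardt and Price~\cite{HP14}, and Kamath, Li, Singhal and Ullman~\cite{KLSU19} learn preconditioners privately in stages. The general bounds in those two papers are polynomial in the dimension. PREM~\cite{PREM25} also splits the domain into logarithmically many parts, in order to obtain relative error. It fits each part by multiplicative weights, with a number of iterations polynomial in the inverse accuracy.

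The treatment of measurements in our lower bound is the Fourier argument behind statistical query lower bounds for parities~\cite{Kea98,BFJ94}. One selection finds a single hidden parity, so the new task there is to hide parities from selections.

\section{The Number of Rounds}\label{sec:rounds}

One might hope to select all useful queries at once, measure them, and stop. We show that this fails for a standard workload. Let $D=\mathbb F_2^m$, and let $Q$ consist of the parities $\chi_s(x)=(-1)^{\langle s,x\rangle}$ for $s\ne0$. These are the Hadamard coefficients of a contingency table, whose low-order members are used in~\cite{BCD07,HLM12}.

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $g=\lfloor m/(2r+3)\rfloor\ge2$. Suppose that an $r$-round select--measure mechanism of cost at most $\rho$ answers all parities with error less than $n/(2r+2)$, with probability at least $2/3$, on every fractional dataset of total weight $n$. Then
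\[
n\sqrt\rho\ \ge\ \frac{2^{g/4}}{12\sqrt r}.
\]
If $(r+1)2^m$ divides $n$, accuracy on ordinary datasets suffices for the same conclusion.
\end{theorem}

The mechanism may measure arbitrary linear queries, make any number of calls per round, and compute without limit. Its selections must be those of Definition~\ref{def:sm}: the candidates are the queries of $Q$, each scored through its own answer.

The proof, in Appendix~\ref{app:lower}, plants $r+1$ random subspaces of large parities, each much smaller than the one before. The largest subspace not yet found absorbs almost all selections that would otherwise hit the smaller ones. So each round uncovers at most one subspace.

\begin{corollary}
Fix a constant $a$ and let $\beta=1/3$. Suppose that, for all $n$ and $\eps$, there is an $r$-round select--measure mechanism of cost at most $\eps^2$ that answers the parities on $\mathbb F_2^m$ with maximum error $\ell^a\sqrt{n/\eps}$, with probability at least $2/3$, on every dataset of size $n$. Then $r=\Omega(\log|Q|/\log\log|Q|)$.
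\end{corollary}

\begin{proof}
We may assume that $m$ is large and $g\ge2$. Take $n=(r+1)2^m$, so that $\ell=O(m)$. Choose $\eps$ so that $\eps n=(4(r+1)\ell^a)^2=m^{O(1)}$. The error is then at most $n/(4r+4)$. Theorem~\ref{thm:lower} gives $g=O(\log m)$, and so $r=\Omega(m/\log m)$.
\end{proof}

The exponent in Theorem~\ref{thm:lower} is correct up to a constant factor. The matching mechanism is essentially boosting with the projection mechanism, so it has few rounds but we do not claim small depth.

\begin{theorem}\label{thm:rounds}
For every $Q$ and every $1\le T\le\lceil\log_2|Q|\rceil$, there is a $2T$-round select--measure mechanism of cost at most $\eps^2$ with the following property. If $\|B\|_1\le n$, its maximum error is $O(|Q|^{1/T}\ell^{9/4}\sqrt{n/\eps})$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Run $\Release$ with this $T$ and without smoothing, and replace $\Fit$ by one round as follows. Call $\Measure(x\mapsto\sqrt{kd}\,a_x/n)$ and divide the reply by $\sqrt{kd}$. Project the result onto the convex set $\{\sum_xz(x)a_x: z\ge0,\ \|z\|_1\le1\}$, and return a corresponding $z$. The call costs $O(k^2\ell^2/n^2)$. By Fact~\ref{fact:gauss}, the scaled noise has norm at most $3\sqrt{\ell/k}$ with probability at least $1-e^{-\ell}$. The convex set contains $\sum_xP(x)a_x$, so projection does not increase the error. Hence $z$ obeys the two displayed bounds of Lemma~\ref{lem:fit}. The cost computation in Theorem~\ref{thm:privacy} and the argument of Appendix~\ref{app:boost} are valid for every $T$ in the stated range, and they give the claim.
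\end{proof}

\section{A Parallel Implementation}\label{sec:impl}

We use a parallel random-access machine with real registers. Arithmetic, comparisons, square roots, $\exp$, $\ln$, and uniform and Gaussian draws take unit time. The input is the histogram $B$ and the table $(q(x))_{q\in Q,x\in D}$. \emph{Depth} is parallel time, and \emph{work} is the total number of operations. We do not analyze finite precision, but note that each matrix $M_h$ has condition number at most $k+1$.

\begin{theorem}\label{thm:depth}
On every input, $\Release$ has depth $O(\ell^4)$ and work
\[
O(|D||Q|\log|Q|)+|D|\cdot\poly(1+\eps n,\ell).
\]
\end{theorem}

\begin{proof}
Consider first one level of $\Fit$, with $\log d=O(\ell)$. The matrix $M_h$ is a sum over $U_h$ and takes depth $O(\ell)$. Let $W_h$ be the inverse of its Cholesky factor. For $i\ge j$, the $(i,j)$ entry of that factor is the minor of $M_h$ on rows $1,\dots,j-1,i$ and columns $1,\dots,j$, divided by $\sqrt{\Delta_{j-1}\Delta_j}$. Here $\Delta_j$ is the $j$th leading principal minor and $\Delta_0=1$. Determinants and inverses of $d\times d$ matrices can be computed in depth $O(\log^2d)$ with $\poly(d)$ work~\cite{Csa76}. So $W_h$ takes depth $O(\ell^2)$.

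A step of $\Filter$ consists of inner products, sums over $D$ or over a batch, and comparisons. It takes depth $O(\ell)$, and there are $O(\ell)$ steps. A level thus has depth $O(\ell^2)$. Therefore $\Fit$ has depth $O(\ell^3)$ and work $|D|\poly(d,\ell)$.

In $\Release$ we have $d=O(\eps n)$ unless the algorithm stops at once. Smoothing has constant depth. In each phase we evaluate all queries on $B$ and on the newest $z^{(t)}$, update the selection weights, and form their prefix sums. This takes work $O(|D||Q|)$ and depth $O(\ell)$. The $d$ selections are independent binary searches. There are $O(\log|Q|)$ phases. The final medians are computed by sorting $T$ numbers for each query, or within the stated work by linear-time selection, in depth $O(\ell)$.
\end{proof}

As in the scalable implementation of~\cite{HLM12}, the model need not be stored point by point. Membership of $x$ in each $U_h$ and $G_h$, and the weight $z(x)$, can be recomputed from $a_x$, the matrices $W_h$ and the replies. In $\Release$ this description has size $\poly(1+\eps n,\ell)$.

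\section{Conclusions}

Private query release at the square-root rate can be done in polylogarithmic depth. The method learns a coarse upper bound on the second moments of the data and then solves linear systems. Within the select--measure class some adaptivity remains necessary, and the number of rounds needed is $\log|Q|$ up to a factor of $O(\log\log|Q|)$.

The main question left open is whether a nonnegative synthetic dataset can be produced in polylogarithmic depth with the same error. It would also be useful to extend the lower bound to ordinary datasets at constant $\eps$. We have not optimized constants or run experiments.

\appendix

\section{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

The proof has three parts. We analyze $\Filter$, then $\Fit$, and then the boosting loop. The dataset is fixed throughout, with $P\ge0$ and $\|P\|_1\le1$. We use three standard tail bounds.

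\begin{fact}\label{fact:gauss}
Let $\xi$ be a standard Gaussian vector.
\begin{enumerate}
\item[(i)] $\Pr[|\xi_1|>t]\le2e^{-t^2/2}$.
\item[(ii)] The average of $\xi_1^2,\dots,\xi_R^2$ lies in $[1/2,2]$ with probability at least $1-2e^{-R/16}$.
\item[(iii)] For any matrix $F$, we have $\|F\xi\|\le3\sqrt{\ell\tr(F^\top F)}$ with probability at least $1-e^{-\ell}$.
\end{enumerate}
\end{fact}

\subsection{Analysis of \textsc{Filter}}

The matrix in our power iteration changes at every step. The next lemma shows that the iteration still detects a large eigenvalue, because the matrices decrease.

\begin{lemma}\label{lem:chain}
If $X_1\succeq X_2\succeq\dots\succeq X_J\succeq0$, then $\|X_1X_2\cdots X_J\|\ge\|X_J\|^J$.
\end{lemma}

\begin{proof}
Let $\nu=\|X_J\|$, and assume $\nu>0$. Suppose that $w\ne0$ satisfies $w^\top X_iw\ge\nu\|w\|^2$. Let $\omega_t=w^\top X_i^tw$. By Cauchy--Schwarz,
\[
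\omega_3/\omega_2\ \ge\ \omega_2/\omega_1\ \ge\ \omega_1/\omega_0\ \ge\ \nu .
\]
So $w'=X_iw$ has $\|w'\|^2=\omega_2\ge\nu^2\|w\|^2$. If $i>1$, it also has
\[
w'^\top X_{i-1}w'\ge w'^\top X_iw'=\omega_3\ge\nu\|w'\|^2 .
\]
Start with a top eigenvector of $X_J$ and apply this for $i=J,J-1,\dots,1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
\emph{Rounds and cost.} An epoch has $J\le3/\gamma$ steps. Over the epochs, the values $1/\gamma$ grow by the factor $4/3$ and stay below $\log_2k$, so they sum to at most $4\log_2k$. The total number of steps is thus at most $12\log_2k=\Gamma/16$. The number of calls is at most $16\ell(\Gamma/16)^2=\ell\Gamma^2/16$. Because of clipping, and since $\kappa\ge\Gamma^2$, each call costs at most $16k\ell\cdot k/(n^2\Gamma^2)$. The total is at most $k^2\ell^2/n^2$, whatever the replies.

\medskip\noindent\emph{What one step computes.} Fix an epoch and condition on everything before it. Let $G_j$ be the set $G$ at the start of step $j$, and let $G_{J+1}$ be the set at the end of the epoch. Write $X_j=X_{G_j}$, and define
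\[
S_0=I,\qquad S_j=I+\kappa^{-1}X_jS_{j-1}X_j .
\]
Call step $j$ \emph{good} if
\begin{align}
b_x^\top S_jb_x&\le8k&&\text{for all }x\in G_{j+1},\label{eq:keep}\\
b_x^\top(S_j-I)b_x&>k&&\text{for all }x\in G_j\setminus G_{j+1}.\label{eq:drop}
\end{align}
Inequality \eqref{eq:keep} also holds for $j=0$, since $\|b_x\|^2\le k$.

The randomness of a batch consists of its initial probes and the noise in the calls that update them. The sets $G_1,\dots,G_j$ are determined by the randomness of batches $1,\dots,j-1$. Condition on that randomness, and suppose that steps $1,\dots,j-1$ are good. The randomness of batch $j$ is still fresh. If there were no clipping, a probe of batch $j$ would evolve as
\[
u_0=\xi_0,\qquad u_i=\kappa^{-1/2}X_iu_{i-1}+\xi_i\quad(1\le i\le j),
\]
with independent standard Gaussian vectors $\xi_i$. Then $u_i\sim N(0,S_i)$.

For $x\in G_i$, inequality \eqref{eq:keep} for $i-1$ says that $\langle b_x,u_{i-1}\rangle$ has variance at most $8k$. Its absolute value therefore exceeds $4\sqrt{k\ell}$ with probability at most $2e^{-\ell}$. If this happens for no probe of the batch, no $i\le j$ and no $x\in G_i$, then the actual probes equal the unclipped ones.

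By Fact~\ref{fact:gauss}(ii), for each $x$ the average of $\langle b_x,u_j\rangle^2$ over the $16\ell$ unclipped probes is within a factor $2$ of $b_x^\top S_jb_x$, except with probability $2e^{-\ell}$. When all these events hold, a retained point has $b_x^\top S_jb_x\le8k$. A deleted point has $b_x^\top S_jb_x>2k\ge k+\|b_x\|^2$. So step $j$ is good except with probability $2(16\ell j+1)|D|e^{-\ell}$.

There are $O(\ell)$ steps in all, and $j=O(\ell)$. Thus every step of every epoch is good with probability $1-O(\ell^3|D|e^{-\ell})$. Assume this from now on.

\medskip\noindent\emph{The norm falls.} We claim that $\|X_G\|\le\Gamma k^\gamma$ whenever the loop condition is tested. Initially $\gamma=1$ and $\|X_U\|\le k$. Suppose that the claim holds at the start of an epoch. The matrices $X_j$ decrease, so $X_j^2\preceq\Gamma k^\gamma X_j$ for each $j$. Using $\kappa=\Gamma^2k^\gamma$ and \eqref{eq:keep} for $j-1$, we get
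\begin{equation}\label{eq:trace}
\tr(S_j-I)=\frac{\tr(X_j^2S_{j-1})}{\kappa}\le\frac{\tr(X_jS_{j-1})}{\Gamma}=\frac1\Gamma\sum_{x\in G_j}P(x)\,b_x^\top S_{j-1}b_x\le\frac{8k}\Gamma .
\end{equation}
On the other hand, unrolling the definition of $S_J$ gives
\[
S_J-I\ \succeq\ \kappa^{-J}(X_1\cdots X_J)^\top(X_1\cdots X_J).
\]
By Lemma~\ref{lem:chain} and \eqref{eq:trace},
\[
\kappa^{-J}\|X_J\|^{2J}\le\|S_J-I\|\le\tr(S_J-I)\le k .
\]
Since $1/(2J)\le\gamma/4$, this gives $\|X_J\|\le\sqrt\kappa\,k^{1/(2J)}\le\Gamma k^{3\gamma/4}$. As $G_{J+1}\subseteq G_J$, the claim holds at the next test. When the loop ends we have $k^\gamma\le2$, so $\|X_G\|\le2\Gamma=384\log_2k$.

\medskip\noindent\emph{Few points are deleted.} The matrix $S_j-I$ is positive semidefinite. By \eqref{eq:drop}, the hypothesis $\sum_{x\in U}b_xb_x^\top\preceq|U|I$ and \eqref{eq:trace}, each step deletes at most
\[
\frac1k\sum_{x\in U}b_x^\top(S_j-I)b_x\le\frac{|U|}k\tr(S_j-I)\le\frac{8|U|}\Gamma
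\]
points. There are at most $\Gamma/16$ steps, so at most $|U|/2$ points are deleted.
\end{proof}

\subsection{Analysis of \textsc{Fit}}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
At each level, $\|W_h\|^2=\|M_h^{-1}\|\le k$ and $W_h\Sigma_hW_h^\top\preceq W_hM_hW_h^\top=I$. So the hypotheses of Lemma~\ref{lem:filter} hold, whatever the earlier replies. The measurement in step 3 costs at most $k/(n\sigma)^2=k^2\ell^2/n^2$. There are at most $\lfloor\log_2|D|\rfloor+1\le\ell$ levels. This gives the bounds on rounds and cost.

Assume that every call to $\Filter$ succeeds. Then $|U_{h+1}|\le|U_h|/2$ at every level, so the sets $G_h$ partition $D$. Also
\[
W_h\Bigl(\sum_{x\in G_h}P(x)a_xa_x^\top\Bigr)W_h^\top\preceq384\log_2k\cdot I .
\]
Undoing the whitening and summing over $h$ gives the last claim of the lemma.

Let $v_h=\sum_{x\in G_h}P(x)a_x$ and $w_h=W_hv_h$. For a unit vector $e$, Cauchy--Schwarz gives
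\[
\langle e,w_h\rangle^2\le P(G_h)\sum_{x\in G_h}P(x)\langle e,b_x\rangle^2\le384\,\ell\,P(G_h).
\]
Since $\sum_hP(G_h)\le1$ and there are at most $\ell$ levels, a second use of Cauchy--Schwarz gives
\begin{equation}\label{eq:sumw}
\sum_h\|w_h\|\le\sqrt{384}\,\ell\le20\ell .
\end{equation}

We have $\tilde w_h=w_h+\sigma\xi_h$ for a fresh standard Gaussian vector $\xi_h$. Using $\Sigma_hM_h^{-1}=I-M_h^{-1}/k$, we obtain
\[
\sum_xz_h(x)a_x=\Sigma_hW_h^\top\tilde w_h=v_h-\frac1kW_h^\top w_h+\sigma\,\Sigma_hW_h^\top\xi_h .
\]
The second term has norm at most $\|w_h\|/\sqrt k$. For the third, note that $\tr(\Sigma_hM_h^{-1}\Sigma_h)\le\tr\Sigma_h\le1$. By Fact~\ref{fact:gauss}(iii), its norm is at most $3\sigma\sqrt\ell=3/\sqrt{k\ell}$, except with probability $e^{-\ell}$. Summing over $h$ and using \eqref{eq:sumw}, the total error is at most $(20\ell+3\sqrt\ell)/\sqrt k\le23\ell/\sqrt k$.

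Finally, let $K_h=W_h\Sigma_hW_h^\top$. Then $K_h\preceq I$ and $\tr K_h\le k$. The norm $\|z_h\|_1$ is the average of $|\langle b_x,\tilde w_h\rangle|$ over $U_h$, which is at most the root mean square. So, except with probability $e^{-\ell}$,
\[
\|z_h\|_1\le\|K_h^{1/2}\tilde w_h\|\le\|w_h\|+3\sigma\sqrt{\ell k}=\|w_h\|+3/\sqrt\ell .
\]
Summing gives $\|z\|_1\le23\ell$. A union bound over the levels gives the stated probability.
\end{proof}

\subsection{From Mean Square to Maximum Error}\label{app:boost}

Here $T$ may be any integer with $1\le T\le\lceil\log_2|Q|\rceil$, and $\theta,k,d,\alpha$ are as in Figure~\ref{fig:release}. Put $\Lambda=24\ell$, so that $\Lambda^2/k=\theta\alpha^2/2$. The following lemma is a standard application of Maurey's sampling argument.

\begin{lemma}\label{lem:gen}
Suppose that $\theta k\ge1$. Let $q_1,\dots,q_d$ be drawn independently from a distribution $p$ on $Q$. With probability at least $1-e^{-\ell}$, every $y:D\to\R$ with $\|y\|_1\le\Lambda$ and $\frac1d\sum_iq_i(y)^2\le\Lambda^2/k$ satisfies
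\[
\Pr_{q\sim p}\bigl[|q(y)|>3\alpha\bigr]\le\theta .
\]
\end{lemma}

\begin{proof}
Let $N=\lceil\theta k\ell\rceil\le2\theta k\ell$. Let $\mathcal N$ be the set of averages of $N$ vectors from $\{0\}\cup\{\pm\Lambda e_x:x\in D\}$, where $e_x$ is the indicator of $x$. Then $|\mathcal N|\le(2|D|+1)^N\le e^{2\theta k\ell^2}$.

Any $y$ with $\|y\|_1\le\Lambda$ is the mean of a distribution on these $2|D|+1$ vectors. Let $y'$ be the average of $N$ independent samples from it. By Hoeffding's inequality, for each $q$,
\[
\Pr\bigl[|q(y')-q(y)|>\alpha\bigr]\le2e^{-N\alpha^2/(2\Lambda^2)}\le2e^{-\ell}<1/|Q| .
\]
So some $y'\in\mathcal N$ is within $\alpha$ of $y$ on every query.

Call $y'\in\mathcal N$ \emph{bad} if $\Pr_{q\sim p}[|q(y')|>2\alpha]>\theta$. For a bad $y'$, the Chernoff bound shows that more than $\theta d/2$ of the $q_i$ have $|q_i(y')|>2\alpha$, except with probability $e^{-\theta d/8}\le e^{-4\theta k\ell^2}$. With probability at least $1-e^{-\ell}$, this holds for all bad $y'$ at once.

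On that event, suppose that $y$ violates the conclusion. Its approximation $y'$ is bad, so more than $\theta d/2$ of the $q_i$ have $|q_i(y)|>\alpha$. Then $\frac1d\sum_iq_i(y)^2>\theta\alpha^2/2=\Lambda^2/k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
We show that the error is at most
\[
4\alpha n=\frac{384\,\ell\,n\,|Q|^{1/T}}{\sqrt k}=O\Bigl(|Q|^{1/T}\ell^{9/4}\sqrt{n/\eps}\Bigr).
\]
This suffices, because $|Q|^{1/T}\le2$ for $T=\lceil\log_2|Q|\rceil$. If $\theta k<1$, then $4\alpha n>n$ and the zero answers meet the bound. So assume $\theta k\ge1$. Except with probability $\beta/2$, smoothing leaves $B$ unchanged, and we condition on this.

Let $y_t=z^{(t)}-P$, and define
\[
\mu_t(q)=(1/\theta)^{\sum_{t'<t}\phi(q(y_{t'})/\alpha)},\qquad Z_t=\sum_{q\in Q}\mu_t(q).
\]
Given the earlier phases, the selections of phase $t$ are independent draws from $p_t=\mu_t/Z_t$. The conclusions of Lemmas~\ref{lem:fit} and~\ref{lem:gen} hold in all phases except with probability $O(\ell^5|D|e^{-\ell})$. This is at most $\beta/2$ when $C_0$ is large.

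In that case $\|y_t\|_1\le23\ell+1\le\Lambda$, and the mean square of $y_t$ on the selected queries is at most $\Lambda^2/k$. So the queries with $|q(y_t)|>3\alpha$ have $p_t$-mass at most $\theta$. Only their weights change, each by a factor of at most $1/\theta$. Hence $Z_{t+1}\le2Z_t$, and $Z_{T+1}\le2^T|Q|$.

If some $q$ had $|q(y_t)|\ge4\alpha$ in at least $T/2$ phases, then
\[
\mu_{T+1}(q)\ge\theta^{-T/2}=8^{T/2}|Q|>Z_{T+1},
\]
which is impossible. So for every $q$, more than half of the values $q(z^{(t)})$ lie within $4\alpha$ of $q(P)$. The same is then true of their median.
\end{proof}

\section{Proof of Lemma~\ref{lem:pure}}\label{app:pure}

The argument is Zou's~\cite{Zou26}. We include it because our calls are more general than those in his algorithm.

Fix the coins of the mechanism and a complete sequence of replies. This fixes all the calls. The joint density of the replies is then a bounded positive function of the real vector $B$, with one factor for each call. Differentiate the logarithm of each factor twice with respect to $B(x)$. A measurement contributes $-\|f(x)\|^2$. A selection that returned $q$ contributes
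\[
\psi_q''\,q(x)^2-\E_{q'}\bigl[\psi_{q'}''\,q'(x)^2\bigr]-\operatorname{Var}_{q'}\bigl[\psi_{q'}'\,q'(x)\bigr],
\]
where $q'$ follows the selection distribution and each $\psi$ is differentiated at the answer to its query. Each contribution is at least minus the curvature of the call. So if $F$ denotes the density as a function of $B(x)$, with the other coordinates fixed, then $(\ln F)''\ge-\lambda^2$.

Let $F_1(y)=\int\frac\lambda2e^{-\lambda|t|}F(y+t)\,dt$. Perturbing coordinate $x$ replaces $F$ by $\bar F=(1-\zeta)F+\zeta F_1$. Differentiating the Laplace kernel gives $|F_1'|\le\lambda F_1$. At a point $y$ where $|F'|\le\lambda F$, we therefore have $|\bar F'|\le\lambda\bar F$.

At any other point, write $|F'(y)|=\lambda(1+u)F(y)$ with $u>0$. At distance $t$ from $y$ in the direction of increase, $F$ is at least $F(y)\exp(\lambda(1+u)t-\lambda^2t^2/2)$. Substituting $\tau=\lambda t$ gives
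\[
F_1(y)\ge\frac{F(y)}2\int_0^\infty e^{u\tau-\tau^2/2}\,d\tau\ge\frac{F(y)}2e^{u^2/2}.
\]
Consequently
\[
\frac{|\bar F'(y)|}{\bar F(y)}\le\lambda+\lambda u\,\frac{(1-\zeta)F(y)}{\bar F(y)}\le\lambda+\lambda u\min\Bigl\{1,\frac2\zeta e^{-u^2/2}\Bigr\}.
\]
Let $u_0=\sqrt{2\ln(2/\zeta)}>1$. The function $ue^{-u^2/2}$ decreases for $u\ge1$, so the right side is at most $\lambda(1+u_0)$.

Thus changing $B(x)$ by one changes $\bar F$ by a factor of at most $e^{\lambda(1+u_0)}$. This holds for all values of the coins and of the other coordinates. It is therefore preserved when we average over the coins and over the perturbations of those coordinates. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For two distributions, let $\Hel(\pi,\pi')=1-\int\sqrt{\pi\pi'}$ be the squared Hellinger distance. It is subadditive over independent products, and $\Hel\le\TV\le\sqrt{2\Hel}$. Put $\gamma=2^{-g/2}\le1/2$.

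\paragraph{The hard datasets.}
For $i=1,\dots,r+1$, let $L_i$ be an independent uniformly random subspace of $\mathbb F_2^m$ of dimension $d_i=(r+2-i)g$. Let $V_i=L_i\setminus\{0\}$. A nonzero vector lies in $V_i$ with probability $p_i=(2^{d_i}-1)/(2^m-1)$. Two distinct nonzero vectors both lie in $V_i$ with probability
\[
p_i'=p_i\,\frac{2^{d_i}-2}{2^m-2}\le p_i^2 .
\]
Also $p_{i+1}\le\gamma^2p_i$. Let $\mathcal E$ be the event that the sets $V_i$ are pairwise disjoint. Then
\[
\Pr[\neg\mathcal E]\le\sum_{i<j}2^{d_i+d_j-m}\le4\cdot2^{(2r+1)g-m}\le4\cdot2^{-2g}\le\tfrac14 .
\]

Let $\nu_i$ be the uniform distribution on $L_i^\perp$, and let $\nu$ be the uniform distribution on $D$. Define
\[
B_i=\frac n{r+1}\Bigl(\sum_{j\le i}\nu_j+(r+1-i)\nu\Bigr),\qquad B=B_{r+1}.
\]
The dataset $B$ has total weight $n$, and it is integral when $(r+1)2^m$ divides $n$. For $s\ne0$,
\[
\chi_s(B_i)=\frac n{r+1}\,\bigl|\{j\le i:s\in V_j\}\bigr| .
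\]

In the \emph{real} experiment, all calls are answered on $B$. In the \emph{ideal} experiment, the calls of round $i$ are answered on $B_i$. The ideal transcript before round $i$, including the coins, is then independent of $L_i,\dots,L_{r+1}$, even jointly with $L_1,\dots,L_{i-1}$.

\begin{lemma}\label{lem:call}
Let $i\le r$. Fix $L_1,\dots,L_{i-1}$ and a call of cost $\rho_0$. Let $\pi$ and $\pi'$ be the distributions of its reply on $B_i$ and on $B$. Then, over the choice of $L_i,\dots,L_{r+1}$,
\[
\E\bigl[\one_{\mathcal E}\,\Hel(\pi,\pi')\bigr]\le12\gamma n^2\rho_0 .
\]
\end{lemma}

\begin{proof}
\emph{Measurements.} Shifting a standard Gaussian by $t\ge0$ gives $\Hel=1-e^{-t^2/8}$. Shifting a standard Laplace variable gives $\Hel=1-e^{-t/2}(1+t/2)$. Both are at most $t^2/8$. Write $f=\sum_s\hat f(s)\chi_s$. The two replies differ by the shift
\[
\frac n{r+1}\sum_{j>i}\sum_{s\in V_j}\hat f(s).
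\]
Parseval's identity gives $\sum_s\|\hat f(s)\|^2\le\rho_0$. Also $\sum_{s\ne0}\hat f(s)=f(0)-\hat f(0)$ has norm at most $2\sqrt{\rho_0}$. So for $j>i$,
\[
\E\Bigl\|\sum_{s\in V_j}\hat f(s)\Bigr\|^2=(p_j-p_j')\sum_{s\ne0}\|\hat f(s)\|^2+p_j'\Bigl\|\sum_{s\ne0}\hat f(s)\Bigr\|^2\le5p_j\rho_0\le5\gamma^2\rho_0 .
\]
By convexity, the expected squared norm of the shift is at most $5\gamma^2n^2\rho_0$. The claim follows.

\medskip\noindent\emph{Selections.} Identify $\chi_s$ with $s$, and let $Y=\bigcup_{j>i}V_j$. Each $s\ne0$ lies in $Y$ with probability at most $2\gamma^2p_i$. We have $\pi'\propto\pi e^{\Delta}$, where $\Delta$ vanishes outside $Y$ and $|\Delta|\le n\sqrt{\rho_0}$. We first show that
\begin{equation}\label{eq:hel}
\Hel(\pi,\pi')\le n^2\rho_0\bigl(\pi(Y)+\pi'(Y)\bigr).
\end{equation}
The two distributions are proportional outside $Y$, so $\TV\le\max\{\pi(Y),\pi'(Y)\}$. This proves \eqref{eq:hel} when $n^2\rho_0\ge1$. Otherwise, let $\vartheta\in[0,\pi/2]$ be the angle between the unit vector $\sqrt\pi$ and the vector $\sqrt\pi e^{\Delta/2}$. Then
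\[
\Hel=1-\cos\vartheta\le\sin^2\vartheta\le\bigl\|\sqrt\pi-\sqrt\pi e^{\Delta/2}\bigr\|^2\le n^2\rho_0\,\pi(Y).
\]

The distribution $\pi$ is independent of $Y$, so $\E\,\pi(Y)\le2\gamma^2\le2\gamma$. It remains to show that $\E[\one_{\mathcal E}\pi'(Y)]\le10\gamma$.

Let $w(s)=\exp(\psi_s(n/(r+1)))$, a fixed positive weight. On $\mathcal E$, every $s\in V_i\cup Y$ has $\chi_s(B)=n/(r+1)$. Hence, on $\mathcal E$,
\[
\pi'(Y)\le\min\{1,\,w(Y)/w(V_i)\}.
\]
Write $p=p_i$ and $N=\lceil1/(\gamma p)\rceil$. We have $N\le2^m-1$, because $p(2^m-1)\ge2^{2g}-1\ge1/\gamma$. Let $\tau$ be the $N$th largest weight, let $\bar w=\min\{w,\tau\}$, and let $Z=\sum_{s\ne0}\bar w(s)\ge N\tau$.

Fewer than $1/(\gamma p)$ vectors have weight above $\tau$, so $Y$ contains one of them with probability at most $2\gamma$. The sum $\bar w(V_i)$ has mean $pZ$. Since $p_i'\le p^2$, its variance is at most $p\tau Z$. By Chebyshev's inequality it falls below $pZ/2$ with probability at most $4\tau/(pZ)\le4\gamma$. Outside these two events,
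\[
\frac{w(Y)}{w(V_i)}\le\frac{2\bar w(Y)}{pZ},
\]
and the right side has expectation at most $4\gamma^2$. The three contributions sum to at most $10\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Couple the two experiments with the same subspaces and the same coins. As long as their transcripts agree, couple the replies of the next round optimally. Let $\rho_i$ be the cost of round $i$ in the ideal experiment. Let $\TV_i$ be the total variation distance between the replies to that round on $B_i$ and on $B$.

The calls of a round have independent replies. In the ideal experiment they are chosen independently of $L_i,\dots,L_{r+1}$. By subadditivity, Lemma~\ref{lem:call} and Jensen's inequality,
\[
\E[\one_{\mathcal E}\TV_i]\le\sqrt{24\gamma n^2\,\E\rho_i}.
\]
Since $\sum_i\rho_i\le\rho$, the two transcripts differ with probability at most
\[
\Pr[\neg\mathcal E]+\sum_{i=1}^r\E[\one_{\mathcal E}\TV_i]\le\frac14+\sqrt{24r\gamma n^2\rho}.
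\]

Answers with error less than $n/(2r+2)$ determine $|\{j:s\in V_j\}|$ for every $s\ne0$. Together with $L_1,\dots,L_r$, they therefore determine $L_{r+1}$. In the ideal experiment, $L_{r+1}$ is independent of $L_1,\dots,L_r$ and the output. It is uniform over at least $2^m-1\ge1023$ subspaces. So the ideal output is accurate for $B$ with probability at most $1/1023$. The real output is accurate with probability at least $2/3$. Hence
\[
24r\gamma n^2\rho\ \ge\ \Bigl(\frac23-\frac14-\frac1{1023}\Bigr)^2\ \ge\ \frac16 ,
\]
which gives $n\sqrt\rho\ge1/(12\sqrt{r\gamma})=2^{g/4}/(12\sqrt r)$.
\end{proof}

\end{document}
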